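# Optimal Bounding Approximators for zero-sum Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occupancy-state solvers for zero-sum partially observable stochastic games (zs-POSGs) store finitely many subgame solutions and extend them to other occupancy states by continuity. We ask how much can be deduced from the stored solutions, and how many must be stored. For $m$ and $n$ private histories, we (i) give the tightest bound that can be deduced, and show that concavity, convexity and Lipschitz continuity characterize optimal value functions up to uniform limits; (ii) prove that accuracy $\epsilon$ over the occupancy simplex takes $\Theta(1/\epsilon)^{mn-(m+n)/2}$ stored solutions in the worst case, with absolute constants, and that no data structure has a smaller exponent; (iii) prove that the exponent is $mn-(m+1)/2$ for approximators that use one stored solution at a time; and (iv) show that finitely many solutions give the exact value on all reachable occupancy states, which yields an HSVI that terminates with an exact Nash equilibrium.

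## 1 Introduction

Dynamic programming for POMDPs rests on a well-understood value function. It is convex, and for a finite horizon it is represented exactly by finitely many vectors (Smallwood and Sondik, 1973). Convexity also settles the cost of approximation: in dimension $d$, order $\epsilon^{-d/2}$ vectors suffice (Dudley, 1974), against $\epsilon^{-d}$ points for a function that is only Lipschitz.

For zs-POSGs, the value function is defined on occupancy states, and its properties have been found one at a time. Wiggers et al. (2016) proved concavity in one player's marginal and convexity in the other's, a property that goes back to Mertens and Zamir (1971). Delage et al. (2022) added Lipschitz continuity and obtained the bounding approximators behind the first heuristic search value iteration (HSVI) for general zs-POSGs. Cunha et al. (2023) gave a maximum-of-concave representation, on which Escudie et al. (2024, 2026a) built point-based solvers. The guarantees of all these solvers rely on covering occupancy states by small balls.

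This leaves open whether a stronger property remains to be found, and whether it could make zs-POSGs as cheap to approximate as POMDPs. We show that neither is the case on the occupancy simplex. The table gives the exponent of $1/\epsilon$ in the worst-case size of an $\epsilon$-approximation. The two middle rows are our results.

| | Exponent | $m=n=2$ |
|---|---|---|
| Lipschitz functions | $mn-1$ | $3$ |
| zs-POSGs, one stored solution at a time | $mn-\frac{m+1}{2}$ | $5/2$ |
| zs-POSGs, best possible representation | $mn-\frac{m+n}{2}$ | $2$ |
| Convex Lipschitz functions | $\frac{mn-1}{2}$ | $3/2$ |

The obstruction lies in the cross-ratios of the occupancy state, which the players' strategies cannot change. It therefore disappears on reachable occupancy states, where we recover an exact finite representation.

Section 2 gives the background. Section 3 derives the tightest bound (Sec. 3.1), the two exponents (Sec. 3.2) and the exact HSVI (Sec. 3.3). Section 4 compares with depth-limited solving. The longer proofs are in the appendix.

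## 2 Background

### 2.1 zs-POSGs and their Subgames

A zs-POSG has finitely many states, actions and observations, a transition and observation kernel, a reward $r$, a horizon $H$, a discount $\gamma\in(0,1]$ and an initial belief. Action sets may depend on the time step. Player 1 (he) maximizes the expected return and player 2 (she) minimizes it. We shift rewards so that $r_{\min}=-r_{\max}$. Returns from step $\tau$ on are then bounded by $\lambda_\tau=r_{\max}\sum_{t=\tau}^{H-1}\gamma^{t-\tau}$, the Lipschitz constant of Delage et al.

Fix $\tau$, and index the players' action-observation histories by $i\in[m]$ and $j\in[n]$. An *occupancy state* is an element $\sigma$ of the simplex $\Delta$ of $m\times n$ probability matrices. Decision rules $\beta^1_\tau,\beta^2_\tau$ yield an expected reward $r(\sigma,\beta^1_\tau,\beta^2_\tau)$ and a next occupancy state $T(\sigma,\beta^1_\tau,\beta^2_\tau)$.

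The subgame at $\tau$ is a finite Bayesian game, called simply a *game* below. Its types are the histories, its actions $a,b$ are the pure continuation policies, and its payoffs $g_{ij}(a,b)\in[-\lambda,\lambda]$ are the expected returns, with $\lambda=\lambda_\tau$. (Payoffs at impossible pairs of histories are fixed arbitrarily.) Conversely, every game is the last stage of a zs-POSG whose first transition draws the state $(i,j)$ and shows $i$ to player 1 and $j$ to player 2.

A strategy $\beta$ of player 2 gives a distribution $\beta(j)$ over her actions for each $j$. For any nonnegative matrix $\sigma$, define the best-response vector, the security level and the value by

$$\nu_i(\sigma,\beta)=\max_a\sum_j\sigma_{ij}\,g_{ij}(a,\beta(j)),\qquad \mathrm{SL}(\sigma,\beta)=\sum_i\nu_i(\sigma,\beta),\qquad V(\sigma)=\min_\beta \mathrm{SL}(\sigma,\beta).$$

The strategy $\beta$ is *$\epsilon$-optimal* at $\sigma$ if $\mathrm{SL}(\sigma,\beta)\le V(\sigma)+\epsilon$.

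### 2.2 Continuity Properties and Stored Tuples

For $x\in\mathbb R^m_+$ and $y\in\mathbb R^n_+$, write $x\sigma y$ for the matrix $(x_i\sigma_{ij}y_j)$, and likewise $x\sigma$ and $\sigma y$.

**Definition 2.1.** $\mathcal F_\lambda$ is the set of positively homogeneous functions $F:\mathbb R_+^{m\times n}\to\mathbb R$ such that, for all $\sigma,\sigma'$,

1. $x\mapsto F(x\sigma)$ is concave;
2. $y\mapsto F(\sigma y)$ is convex;
3. $|F(\sigma)-F(\sigma')|\le\lambda\|\sigma-\sigma'\|_1$.

These are the properties of Wiggers et al. and Delage et al. in homogeneous form, and $V\in\mathcal F_\lambda$. Indeed, $V(x\sigma)=\min_\beta x\cdot\nu(\sigma,\beta)$ gives property 1, the minimax theorem gives property 2 by symmetry, and property 3 holds for the payoff of each strategy profile.

**Definition 2.2.** A *tuple* is a pair $w=\langle\xi^w,\nu^w\rangle\in\mathbb R_+^{m\times n}\times\mathbb R^m$. It is *valid* in a game if $\nu(\xi^w,\beta^w)\le\nu^w$ for some strategy $\beta^w$, which is stored with it. A function $F$ *satisfies* $w$ if $F(x\xi^w)\le x\cdot\nu^w$ for all $x\ge0$.

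$V$ satisfies every valid tuple. Delage et al. keep a set $\mathcal J$ of valid tuples with row-stochastic $\xi^w$. With $\sigma^{\rm m}$ the vector of row sums of $\sigma$, their upper bound is

$$\overline V_{\mathcal J}(\sigma)=\min_{w\in\mathcal J}\ \big[\sigma^{\rm m}\cdot\nu^w+\lambda\|\sigma-\sigma^{\rm m}\xi^w\|_1\big].\tag{1}$$

**Example 1.** Consider matching pennies with payoffs $\pm1$, $m=1$ and $n=2$, where player 2's penny is stuck on heads at history 1. At $\sigma=(q,1-q)$ with $q\le1/2$, the value is $0$. To achieve it she must play heads at history 2 with probability $(1/2-q)/(1-q)$. So no finite list of strategies contains an optimal one for every $q$.

The tuples $\langle(\frac12,\frac12),0\rangle$ and $\langle(0,1),0\rangle$ are valid, and with them (1) gives $\min(2q,1-2q)$. Yet $\sigma=2q(\frac12,\frac12)+(1-2q)(0,1)$, so together they imply $V(\sigma)\le0$.

## 3 Theoretical Contributions

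We treat upper bounds and player 2's strategies. Lower bounds are symmetric.

### 3.1 The Tightest Bound

Define the *envelope* of a finite nonempty set $\mathcal J$ of tuples by the linear program

$$\widehat V_{\mathcal J}(\sigma)=\min\Big\{\sum_{w\in\mathcal J}\big[x^w\cdot\nu^w+\lambda\|\sigma\psi^w-x^w\xi^w\|_1\big]\ :\ x^w\in\mathbb R^m_+,\ \psi^w\in\mathbb R^n_+,\ \sum_w\psi^w=\mathbf 1\Big\}.\tag{2}$$

Formula (1) is the case where one tuple receives $\psi^w=\mathbf 1$ and $x^w=\sigma^{\rm m}$. Baucke et al. (2018) use related bounds for saddle functions on a product of convex sets. History-dependent weights such as $\psi$ appear in the backups of Escudie et al. (2024).

**Theorem 3.1.** *Suppose that some function of $\mathcal F_\lambda$ satisfies all tuples of $\mathcal J$.*

1. *Every such function is at most $\widehat V_{\mathcal J}$.*
2. *$\widehat V_{\mathcal J}$ is the value function of a game $\Gamma_{\mathcal J}$, with payoffs in $[-\lambda,\lambda]$, in which all tuples of $\mathcal J$ are valid.*
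3. *In any game with payoffs in $[-\lambda,\lambda]$ where the tuples are valid, an optimal $\psi$ in (2) yields a strategy $\beta(j)=\sum_w\psi^w_j\beta^w(j)$ with $\mathrm{SL}(\sigma,\beta)\le\widehat V_{\mathcal J}(\sigma)$.*

*Proof.* (1) The map $y\mapsto F(\sigma y)$ is convex and homogeneous, hence subadditive. Therefore

$$F(\sigma)\le\sum_wF(\sigma\psi^w)\le\sum_w\big[F(x^w\xi^w)+\lambda\|\sigma\psi^w-x^w\xi^w\|_1\big],$$

and $F(x^w\xi^w)\le x^w\cdot\nu^w$.

(2) Let $K_{w,i}=\{g\in[-\lambda,\lambda]^n:\sum_j\xi^w_{ij}g_j\le\nu^w_i\}$. This polytope is nonempty, because $\nu^w_i\ge F(e_i\xi^w)\ge-\lambda\sum_j\xi^w_{ij}$, where $e_i$ is the $i$-th unit vector. In $\Gamma_{\mathcal J}$, player 2 picks a tuple $w$ and player 1 picks one vertex of each of these polytopes. At $(i,j)$, the payoff is coordinate $j$ of the vertex picked in $K_{w,i}$.

By LP duality, for every $s\in\mathbb R^n$,

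$$\max_{g\in K_{w,i}}s\cdot g=\min_{t\ge0}\Big[t\nu^w_i+\lambda\sum_j|s_j-t\xi^w_{ij}|\Big].\tag{3}$$

Apply this with $s_j=\sigma_{ij}\psi^w_j$ and sum over $w$ and $i$. The security level of the strategy $\psi$ is then the objective of (2), minimized over $x$. So the value is $\widehat V_{\mathcal J}$. The pure strategy $w$ makes the tuple $w$ valid.

(3) A maximum of sums is at most the sum of the maxima, so $\mathrm{SL}(\sigma,\beta)\le\sum_w\mathrm{SL}(\sigma\psi^w,\beta^w)$. Each $\mathrm{SL}(\cdot,\beta^w)$ is $\lambda$-Lipschitz and satisfies $w$, and we conclude as in part 1. ∎

By part 2, no bound that uses only the tuples and $\lambda$ can improve on (2) at any point. Part 2 also shows that $\widehat V_{\mathcal J}$ belongs to $\mathcal F_\lambda$ and satisfies $\mathcal J$, which we use repeatedly.

**Corollary 3.2.** *On $\Delta$, the functions of $\mathcal F_\lambda$ are exactly the uniform limits of value functions of games with payoffs in $[-\lambda,\lambda]$.*

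*Proof.* $\mathcal F_\lambda$ is closed under limits. Conversely, let $F\in\mathcal F_\lambda$. For each $\xi$ in a finite $\epsilon$-net of $\Delta$, take a supergradient $\nu$ of $x\mapsto F(x\xi)$ at $\mathbf 1$. By homogeneity, $F$ satisfies $\langle\xi,\nu\rangle$ and $F(\xi)=\mathbf 1\cdot\nu$. The envelope of these tuples thus equals $F$ on the net, and is within $2\lambda\epsilon$ of $F$ on $\Delta$. ∎

The closest earlier result is by De Meyer, Lehrer and Rosenberg (2010), who characterize values as functions of the information structure by Blackwell monotonicity and concavity. Corollary 3.2 is a counterpart for occupancy states in which the payoff bound equals the Lipschitz constant.

### 3.2 The Number of Tuples

In this section $\lambda=1$ and $m,n\ge2$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Let

$$\kappa=mn-\frac{m+n}2,\qquad\kappa'=mn-\frac{m+1}2.$$

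Our lower bounds allow a solver to evaluate its stored strategies exactly, so they do not depend on the use of Lipschitz terms.

**Definition 3.3.** A finite set $\Pi$ of strategies of player 2 is *$\epsilon$-selecting* if, at each $\sigma\in\Delta$, one of its elements is $\epsilon$-optimal. It is *$\epsilon$-mixing* if, at each $\sigma\in\Delta$, some mixture of its elements, with weights that may depend on $j$, is $\epsilon$-optimal.

If $\overline V_{\mathcal J}\le V+\epsilon$ on $\Delta$, the stored strategies are $\epsilon$-selecting. If $\widehat V_{\mathcal J}\le V+\epsilon$ on $\Delta$, they are $\epsilon$-mixing by Theorem 3.1.

**Theorem 3.4** (Proof in Apps. A.2 and B.2). *Let $0<\epsilon\le c$.*

1. *Every game has a set $\mathcal J$ of at most $(C/\epsilon)^\kappa$ valid tuples with $\widehat V_{\mathcal J}\le V+\epsilon$ on $\Delta$.*
2. *In some game, every $\epsilon$-mixing set has at least $(c/\epsilon)^\kappa$ elements.*
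3. *For some $N\ge(c/\epsilon)^\kappa$, there are $2^N$ games whose value functions are pairwise at uniform distance at least $3\epsilon$ on $\Delta$. Hence any fixed-length encoding of value functions to accuracy $\epsilon$ needs $N$ bits.*

**Theorem 3.5** (Proof in Apps. A.3 and B.3). *Let $0<\epsilon\le c$.*

1. *Every game has a set $\mathcal J$ of at most $(C/\epsilon)^{\kappa'}$ valid tuples with $\overline V_{\mathcal J}\le V+\epsilon$ on $\Delta$.*
2. *In some game, every $\epsilon$-selecting set has at least $(c/\epsilon)^{\kappa'}$ elements.*

So replacing the terms of (1) by exact security levels, as the maximum-of-concave representation does, cannot lower the worst-case exponent. Mixing stored strategies lowers it by $(n-1)/2$, and nothing lowers it further. Because the constants are absolute, a fixed small accuracy already costs $2^{\Theta(mn)}$.

To interpret the exponent, write $\kappa=\frac12(m+n-2)+(m-1)(n-1)$. Rescaling rows and columns moves $\sigma$ in $m+n-2$ directions. There the value is concave-convex, and each direction costs $\epsilon^{-1/2}$. The other $(m-1)(n-1)$ coordinates are the cross-ratios $\sigma_{11}\sigma_{ij}/(\sigma_{i1}\sigma_{1j})$. Two players who disagree on a cross-ratio have no common prior, so there is a bet that both expect to win (Morris, 1994). Its gain is of first order in the disagreement, and this makes each cross-ratio cost $\epsilon^{-1}$.

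### 3.3 Exact HSVI

#### Reachable occupancy states

Let $\chi_\tau(i,j)$ be the probability of the observations in $(i,j)$ given the actions in $(i,j)$. Every reachable occupancy state has the form $x\chi_\tau y$, where $x_i$ and $y_j$ are the products of the players' action probabilities along their histories.

**Theorem 3.6.** *For every game and every matrix $\chi\ge0$, there is a finite set $\mathcal E$ of valid tuples with the following property. For all $x,y\ge0$, one can choose at most $n$ tuples of $\mathcal E$ so that every $F\in\mathcal F_\lambda$ satisfying them has $F(x\chi y)\le V(x\chi y)$. In particular, $\widehat V_{\mathcal E}(x\chi y)=V(x\chi y)$ for all $x,y\ge0$.*

*Proof.* By homogeneity, we may assume that $y$ is a probability vector. Let $\mathcal K$ be the set of pairs $(y,\nu)$, with $y$ a probability vector, for which $\langle\chi y,\nu\rangle$ is valid. In the variables $\rho_{jb}=y_j\beta(j)(b)$, this condition reads

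$$\rho\ge0,\qquad\sum_b\rho_{jb}=y_j,\qquad\nu_i\ge\sum_{j,b}\chi_{ij}\rho_{jb}\,g_{ij}(a,b)\quad\text{for all }i,a.$$

So $\mathcal K$ is a polyhedron, with recession cone $\{0\}\times\mathbb R^m_+$. Let $\mathcal E$ consist of the tuples $\langle\chi y^e,\nu^e\rangle$ given by its vertices. Then

$$V(x\chi y)=\min_{\nu:(y,\nu)\in\mathcal K}x\cdot\nu=\min\Big\{\sum_e\mu_e\,x\cdot\nu^e:\ \mu\ge0,\ \sum_e\mu_ey^e=y\Big\}.$$

A basic optimal solution $\mu$ has at most $n$ nonzero entries. If $F$ satisfies the corresponding tuples, convexity gives $F(x\chi y)\le\sum_e\mu_eF(x\chi y^e)\le V(x\chi y)$. The last claim follows from Theorem 3.1. ∎

The bound (1) has no such property: in Example 1, all values of $q$ are reachable when $j$ is player 2's previous action.

#### Backups

Given a set $\mathcal J_{\tau+1}$ of valid tuples, the *upper backup game* at $\tau$ plays stage $\tau$ of the zs-POSG and then $\Gamma_{\mathcal J_{\tau+1}}$, discounted by $\gamma$. At $\tau=H-1$ nothing follows the stage. Its payoffs lie in $[-\lambda_\tau,\lambda_\tau]$. Write $\widehat V^+_\tau$ for its value function, $\widehat V_\tau$ for the envelope of $\mathcal J_\tau$, and $\widehat V_H=0$.

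**Lemma 3.7.** *A tuple valid in the upper backup game is valid in the subgame at $\tau$. If $\beta^1_\tau$ is the first decision rule of an optimal behavioral strategy of player 1 in the backup game at $\sigma$, then for every $\beta^2_\tau$,*

$$\widehat V^+_\tau(\sigma)\le r(\sigma,\beta^1_\tau,\beta^2_\tau)+\gamma\,\widehat V_{\tau+1}\big(T(\sigma,\beta^1_\tau,\beta^2_\tau)\big).$$

*Proof.* Let player 2 follow $\beta^w$ wherever she would pick $w$ in the backup game. For any history $i'$ at $\tau+1$ and any continuation $a$ of player 1, the vector $(g_{i'j'}(a,\beta^w(j')))_{j'}$ lies in $K_{w,i'}$. He could therefore obtain the same payoffs in the backup game by randomizing over vertices, which proves the first claim. For the second, let her follow $\beta^2_\tau$ with a strategy that is optimal in $\Gamma_{\mathcal J_{\tau+1}}$ at the next occupancy state. ∎

**Remark 3.8.** The backup game need not be written out. Index the next histories by $i'=(i,a^1,z^1)$ and $j'=(j,a^2,z^2)$, let $\sigma^+_{i'j'}=\sigma_{ij}\Pr(z^1,z^2\mid i,j,a^1,a^2)$, and let $r_{ij}$ be the expected reward at $(i,j)$. By (3), $\widehat V_\tau^+(\sigma)$ is the minimum of $\sum_i\nu_i$ subject to $x^w,\psi^w\ge0$, to $\sum_w\psi^w_{j'}=\beta^2_\tau(a^2|j)$ for a decision rule $\beta^2_\tau$, and, for all $(i,a^1)$, to

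$$\nu_i\ge\sum_{j,a^2}\sigma_{ij}\beta^2_\tau(a^2|j)\,r_{ij}(a^1,a^2)+\gamma\sum_{z^1,w}\Big[x^w_{i'}\nu^w_{i'}+\lambda_{\tau+1}\sum_{j'}\big|\sigma^+_{i'j'}\psi^w_{j'}-x^w_{i'}\xi^w_{i'j'}\big|\Big].$$

This is a linear program of size polynomial in the numbers of histories and tuples.

#### Algorithm and finite-time convergence

Define the lower envelopes $\check V_\tau$ and the lower backup games symmetrically. Every set of tuples starts as $\{\langle0,0\rangle\}$, which is valid with any strategy. While $\widehat V_0(\sigma_0)-\check V_0(\sigma_0)>\epsilon$, call Explore$(\sigma_0,0)$.

> **Explore**$(\sigma,\tau)$, where $\sigma=x\chi_\tau y$:
> 1. If $\widehat V_\tau(\sigma)-\check V_\tau(\sigma)\le\gamma^{-\tau}\epsilon$, return. This always happens at $\tau=H$.
> 2. Take $\beta^1_\tau$ from an optimal strategy of the upper backup game at $\sigma$, and $\beta^2_\tau$ from one of the lower backup game.
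> 3. Call Explore$(T(\sigma,\beta^1_\tau,\beta^2_\tau),\tau+1)$.
> 4. Add to $\mathcal J_\tau$ the at most $n$ vertex tuples that Theorem 3.6 gives for the current upper backup game, $\chi_\tau$ and $(x,y)$. Update the lower bound symmetrically.

**Theorem 3.9.** *For every $\epsilon\ge0$, the algorithm terminates with an $\epsilon$-Nash equilibrium, after a number of trajectories bounded independently of $\epsilon$. For $\epsilon=0$ the equilibrium is exact.*

*Proof.* All stored tuples are valid by Lemma 3.7. Only finitely many tuples can ever be stored at step $\tau$. This follows by backward induction: there are finitely many possible sets $\mathcal J_{\tau+1}$, hence finitely many backup games, each with finitely many vertex tuples. It thus suffices to show that each trajectory stores a new tuple.

Let $\sigma$, at step $\tau$, be the last state of the trajectory to reach line 2. Its recursive call returns at once, so the backup games are the same in lines 2 and 4. Lemma 3.7 and its symmetric version give

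$$\widehat V^+_\tau(\sigma)-\check V^+_\tau(\sigma)\le\gamma\cdot\gamma^{-\tau-1}\epsilon.$$

After line 4, Theorem 3.6 gives $\widehat V_\tau(\sigma)\le\widehat V^+_\tau(\sigma)$ and $\check V_\tau(\sigma)\ge\check V^+_\tau(\sigma)$. The gap at $\sigma$ exceeded $\gamma^{-\tau}\epsilon$ and no longer does, so some tuple is new.

At termination, part 3 of Theorem 3.1 provides two strategies whose security levels differ by at most $\epsilon$. ∎

The counting argument is that of nested Benders decomposition (Birge, 1985). The radius parameter of Delage et al. is no longer needed.

## 4 Comparison with Depth-Limited Solving

With multi-valued states (Brown et al., 2018), a player at the depth limit chooses a continuation from a portfolio according to her history. A portfolio that loses at most $\epsilon$ under every joint belief is an $\epsilon$-mixing set, so Theorem 3.4 determines its worst-case size. Drabent et al. (2025) study the choice of portfolios for a fixed normal-form game.

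The game $\Gamma_{\mathcal J}$ resembles the re-solving gadget of Burch et al. (2014), since both are built from one player's range and her opponent's values. That gadget still contains the subgame, whereas $\Gamma_{\mathcal J}$ replaces it.

Value networks whose input is a pair of ranges work on a single set $\{x\chi y\}$. Theorem 3.6 applies to that setting, and the lower bounds of Section 3.2 do not.

## 5 Discussion

The continuity properties used by Delage et al. are complete, and their approximator has the best exponent among those that use one stored strategy at a time. The envelope (2) extracts everything the same tuples imply and reaches the best exponent of any representation. On reachable occupancy states, finitely many tuples make it exact.

These results have limits. The hard games have $mn$ hidden states and a number of actions that grows with $1/\epsilon$, so restricted classes may be cheaper. The upper bounds of Section 3.2 count tuples, not the time needed to find them. The bound in Theorem 3.9 is very large, and we claim no advantage over the sequence-form linear program (Koller et al., 1996), which is also exact. We have not tested the algorithm experimentally.

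## A Upper Bounds on the Number of Tuples

Throughout the appendix, $\lambda=1$ and $d=(m-1)(n-1)$. Since $\kappa'\ge\kappa\ge mn/2$, factors $C^{mn}$ can be absorbed in the constants.

### A.1 One Patch

The next lemma applies Dudley's packing argument to a partial conjugate of the value, as in the dual game of De Meyer (1996).

**Lemma A.1.** *Let $\chi$ be a positive matrix with $\|\chi\|_1\le M$. Let $X\subseteq[0,1]^m$ and $Y\subseteq[0,1]^n$ be compact convex sets of dimensions $p$ and $q$. There is a set $\mathcal J$ of at most $(1+\sqrt{8M/\epsilon})^{p+q}$ valid tuples $\langle\chi y,\nu\rangle$, $y\in Y$, such that $\widehat V_{\mathcal J}\le V+\epsilon$ on $\{x\chi y:x\in X,\ y\in Y\}$. If $Y=\{y\}$, then for each $x\in X$ one of the tuples has $x\cdot\nu\le V(x\chi y)+\epsilon$.*

*Proof.* Weight the inner products of $\mathbb R^m$ and $\mathbb R^n$ by the row sums and the column sums of $\chi$. Vectors with entries in $[-1,1]$ then have norm at most $\sqrt M$. Let $U$ be the ball of radius $\sqrt M$ in the linear space parallel to $Y$, and let $Z=X\times U$. For $y\in Y$ and a strategy $\beta$, define

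$$\ell_{y,\beta}(x,v)=x\cdot\nu(\chi y,\beta)-\langle v,y\rangle,\qquad\phi=\min_{y,\beta}\ell_{y,\beta}.$$

Here the dot is unweighted. Since $|\nu_i(\chi y,\beta)|\le\sum_j\chi_{ij}$, each of these linear forms has a gradient of norm at most $\sqrt{2M}$.

As long as possible, choose $z_t\in Z$ at which all earlier forms $\ell_s$ exceed $\phi(z_t)+\epsilon$, and a form $\ell_t=\ell_{y_t,\beta_t}$ with $\ell_t(z_t)=\phi(z_t)$. Let $u_t$ be the projection of its gradient on the linear space parallel to $Z$. For $s<t$, the difference $\ell_s-\ell_t$ exceeds $\epsilon$ at $z_t$ and is nonpositive at $z_s$. Hence

$$\|(z_t-u_t)-(z_s-u_s)\|^2\ge4\langle z_t-z_s,\ u_s-u_t\rangle>4\epsilon.$$

The points $z_t-u_t$ lie in a $(p+q)$-dimensional ball of radius $\sqrt{8M}$. By comparing volumes, the process stops within the stated number of steps. Let $\mathcal J$ consist of the tuples $\langle\chi y_t,\nu(\chi y_t,\beta_t)\rangle$.

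Fix $x\in X$ and $y\in Y$. The function $h(y')=\widehat V_{\mathcal J}(x\chi y')$ is convex and $\sqrt M$-Lipschitz on $Y$, so it has a subgradient $v\in U$ at $y$. Choose $t$ with $\ell_t(x,v)\le\phi(x,v)+\epsilon$. Then

$$h(y)-\langle v,y\rangle\le h(y_t)-\langle v,y_t\rangle\le\ell_t(x,v)\le V(x\chi y)-\langle v,y\rangle+\epsilon.$$

This proves the first claim. If $Y=\{y\}$ then $v=0$, and the last inequality is the second claim. ∎

### A.2 Proof of Theorem 3.4, Part 1

We cover $\Delta$ by patches. Given $\sigma\in\Delta$, put

$$s_{ij}=mn\,\sigma_{ij}+\epsilon,\qquad k_{ij}=\lceil\log_2s_{ij}\rceil,\qquad\rho_{ij}=s_{ij}2^{-k_{ij}}\in(\tfrac12,1].$$

Then $2^{k_{ij}}\ge\epsilon$ and $\sum_{ij}2^{k_{ij}}\le4mn$.

Call the union of a row $i_0$ and a column $j_0$ a *cross*. A uniformly random cross misses each entry with probability $\alpha=d/(mn)\in[\frac14,1]$. So for each integer matrix $k$ we can fix a cross with

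$$\sum_{(i,j)\notin\text{cross}}k_{ij}\le\alpha\sum_{ij}k_{ij}.\tag{4}$$

Let $\rho_0=\rho_{i_0j_0}$, $x_i=\rho_{ij_0}/\rho_0$ and $y_j=\rho_{i_0j}/\rho_0$. Define the matrix $t$ by $s=\rho_0\,xty$. On the cross, $t_{ij}=2^{k_{ij}}$. Off it, $t_{ij}\le4\cdot2^{k_{ij}}$. Round the entries off the cross up to multiples of $\epsilon$, and call the result $t'$. Each rounded entry is at most $5\cdot2^{k_{ij}}$ and has at most $5\cdot2^{k_{ij}}/\epsilon$ possible values.

By (4) and $\sum 2^{k_{ij}}\le4mn$, the number of pairs $(k,t')$ that occur is at most

$$(5/\epsilon)^d\sum_k\prod_{ij}2^{\alpha k_{ij}}\le(5/\epsilon)^d\,e^{4mn}\Big(\sum_{l\in\mathbb Z}2^{\alpha l}e^{-2^l}\Big)^{mn}\le C^{mn}\epsilon^{-d}.$$

For each pair, apply Lemma A.1 to $\chi=4t'/(mn)$, whose mass is at most $80$. Take for $X$ and $Y$ the slices of the unit cubes where coordinates $i_0$ and $j_0$ equal $\frac12$. The union $\mathcal J$ of the resulting sets has at most $C^{mn}\epsilon^{-d-(m+n-2)/2}\le(C/\epsilon)^\kappa$ tuples.

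The matrix $\sigma'=\rho_0\,(x/2)\chi(y/2)$ is a multiple, by $\rho_0\le1$, of a point of the patch. So $\widehat V_{\mathcal J}(\sigma')\le V(\sigma')+\epsilon$. Since $\rho_0x_iy_j\le2$, we have $\|\sigma-\sigma'\|_1\le3\epsilon$. Therefore $\widehat V_{\mathcal J}(\sigma)\le V(\sigma)+7\epsilon$, and it remains to divide $\epsilon$ by $7$. ∎

### A.3 Proof of Theorem 3.5, Part 1

Take an $\ell_1$ $\epsilon$-net of the probability vectors on $[n]$, made of at most $(C/\epsilon)^{n-1}$ positive vectors. Consider each matrix $\xi$ with rows in the net, and each of the at most $4^m$ positive integer vectors $k$ with $\sum_ik_i\le2m$. Apply Lemma A.1 with

$$\chi=(k/m)\,\xi,\qquad X=\{x\in[0,1]^m:x\cdot k=m\},\qquad Y=\{\mathbf 1\}.$$

Rescale the rows of each tuple so that its matrix is $\xi$. This gives at most $(C/\epsilon)^{m(n-1)+(m-1)/2}=(C/\epsilon)^{\kappa'}$ valid tuples.

Given $\sigma$, choose $\xi$ with $\|\sigma-\sigma^{\rm m}\xi\|_1\le\epsilon$. Let $k_i=\lfloor m\sigma^{\rm m}_i\rfloor+1$ and $x_i=m\sigma^{\rm m}_i/k_i$. By the lemma, some tuple has $\sigma^{\rm m}\cdot\nu\le V(\sigma^{\rm m}\xi)+\epsilon$. Hence $\overline V_{\mathcal J}(\sigma)\le V(\sigma)+3\epsilon$, and we divide $\epsilon$ by $3$. ∎

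## B Lower Bounds

### B.1 Separated Occupancy States

Let $|z|$ be the mean absolute entry of a matrix $z$. The matrices of mean zero split into three spaces:

- $E_1$, those that depend only on $i$, of dimension $m-1$;
- $E_2$, those that depend only on $j$, of dimension $n-1$;
- $E_{12}$, those whose rows and columns all sum to zero, of dimension $d$.

The orthogonal projections $z\mapsto z_1,z_2,z_{12}$ average or center in each index. Their norms for $|\cdot|$ are thus at most $4$.

**Lemma B.1.** *Each of these spaces $E$ contains at least $(c/\delta)^{\dim E}$ matrices with entries in $[-1,1]$ that are pairwise $\delta$-separated for $|\cdot|$.*

*Proof.* View $E$ as a subspace of $\mathbb R^L$, with $L=m$, $n$ or $mn$, so that $L\le4\dim E$. Take a maximal $\delta$-separated subset $S$ of $W=E\cap[-1,1]^L$. The balls of radius $\delta$ around $S$ cover $W$. Each ball is covered by $2^L\binom{2L}{L}\le8^L$ cubes of side $\delta$. Each cube meets $E$ inside a translate of $\delta W$. Comparing volumes in $E$ gives $\#S\cdot8^L\delta^{\dim E}\ge1$. ∎

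Call a distribution *flat* if its entries are within an absolute constant factor of one another. We use the flat occupancy states $P_{ij}\propto\exp(z_{ij})$, where $z=z_1+z_2+z_{12}$ and each component comes from Lemma B.1. Their normalized conditional terms

$$P^1_{ij}=P(j|i)/m,\qquad P^2_{ij}=P(i|j)/n$$

are flat distributions too.

Any two flat matrices satisfy $\|R-R'\|_1\ge c\,|\log R-\log R'|$, with logarithms taken entrywise. Rescaling rows or columns adds to the logarithm a function of $i$ or of $j$ alone. Let $P,Q$ come from $z,z'$, and put $\zeta=z-z'$. Applying the projections gives

$$\|P^1-Q^1\|_1\ge c\max(|\zeta_2|,|\zeta_{12}|),\qquad\|P^2-Q^2\|_1\ge c|\zeta_1|,\qquad\|xP-Qy\|_1\ge c|\zeta_{12}|,\tag{5}$$

where the last inequality holds whenever $xP$ and $Qy$ are flat distributions.

### B.2 Proof of Theorem 3.4, Parts 2 and 3

Put $G^P=\log P^1-\log P^2$. The next lemma builds a bounded bet between a player 1 who believes $P$ and a player 2 who believes $Q$. It uses the Markov chain of posteriors introduced by Samet (1998).

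**Lemma B.2.** *For flat $P,Q$, there are flat distributions $\tilde P=xP$ and $\tilde Q=Qy$, a matrix $G$ with entries in $[-C,C]$, and a number $\mu$ such that*

$$\mathbb E_P[G\mid i]=\mathbb E_P[G^P\mid i]\ \text{ for all }i,\qquad\mathbb E_Q[G\mid j]=\mathbb E_Q[G^Q\mid j]+\mu\ \text{ for all }j,$$

$$\mu\ge\|\tilde P-\tilde Q\|_1+c\|P^1-Q^1\|_1^2+c\|P^2-Q^2\|_1^2.$$

*Proof.* The stochastic matrix $K(j,j')=\sum_iQ(i|j)P(j'|i)$ has entries in $[c/n,C/n]$, so its invariant law $\pi$ is flat. Let $\tilde Q_{ij}=\pi_jQ(i|j)$, let $\pi'$ be its vector of row sums, and let $\tilde P_{ij}=\pi'_iP(j|i)$. These are all flat. Define

$$D=\log Q^1-\log P^2+\operatorname{sign}(\tilde Q-\tilde P),$$

$$h_j=\mathbb E_Q[D-G^Q\mid j]+\sum_iQ(i|j)\,\mathbb E_P[G^P-D\mid i],\qquad\mu=\pi\cdot h.$$

Both $D$ and $h$ are bounded by $C$. The vector $\mu\mathbf 1-h$ has $\pi$-mean zero. The matrix $K$ preserves $\pi$-means and contracts oscillations by a factor $1-c$. So $t=\sum_{k\ge0}K^k(\mu\mathbf 1-h)$ is bounded by $C$ and solves $t-Kt=\mu\mathbf 1-h$. Set

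$$G_{ij}=D_{ij}+\mathbb E_P[G^P-D\mid i]+t_j-\sum_{j'}P(j'|i)\,t_{j'}.$$

The first identity is immediate. For the second, $\mathbb E_Q[G-G^Q\mid j]=h_j+t_j-(Kt)_j=\mu$. Finally,

$$\begin{aligned}\mu&=\mathbb E_{\tilde Q}[D-G^Q]+\mathbb E_{\tilde P}[G^P-D]\\&=\|\tilde P-\tilde Q\|_1+\sum_j\pi_j\,\mathrm{KL}\big(Q(\cdot|j)\,\|\,P(\cdot|j)\big)+\sum_i\pi'_i\,\mathrm{KL}\big(P(\cdot|i)\,\|\,Q(\cdot|i)\big).\end{aligned}$$

By flatness, the two sums are at least $c\,\mathrm{KL}(Q^2\|P^2)$ and $c\,\mathrm{KL}(P^1\|Q^1)$. Pinsker's inequality concludes. ∎

**The game.** Take $\sqrt\delta$-separated sets in $E_1$ and $E_2$, and a $\delta$-separated set in $E_{12}$. Their sums give occupancy states $P_1,\dots,P_N$ with $N\ge(c/\delta)^\kappa$. By (5), any two of them have $\mu\ge c\delta$ in Lemma B.2.

Both players have the action set $[N]$. The payoff matrix $(g_{ij}(k,k))_{ij}$ is $G^{P_k}$. For $k\ne l$, the matrix $(g_{ij}(k,l))_{ij}$ is the matrix $G$ of the lemma with $P=P_l$ and $Q=P_k$. Divide all payoffs by an absolute constant so that they lie in $[-\frac12,\frac12]$. Take $\delta=C\epsilon$, with $C$ large enough that every rescaled $\mu$ is at least $3\epsilon$. At the occupancy state $P_k$:

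- if player 2 plays $k$, player 1 is indifferent between his actions at every history;
- if player 1 plays $k$, any other action costs player 2 at least $3\epsilon$ more than $k$, at every history.

So $(k,k)$ is an equilibrium at $P_k$.

**Part 2.** An $\epsilon$-optimal strategy at $P_k$ plays $k$ with probability at least $2/3$. If it is a mixture of elements of $\Pi$, then $\beta(j)(k)\ge2/3$ for some $\beta\in\Pi$ and some $j$. Each pair $(\beta,j)$ can serve only one $k$. Hence $\#\Pi\ge N/n\ge(c/\epsilon)^\kappa$.

**Part 3.** For $S\subseteq[N]$, add $3\epsilon$ to the payoffs $g_{ij}(k,k)$ with $k\in S$. Payoffs stay in $[-1,1]$, and $(k,k)$ remains an equilibrium at $P_k$ for every $k$. The value at $P_k$ rises by $3\epsilon$ if $k\in S$ and is otherwise unchanged. This gives the $2^N$ games. ∎

### B.3 Proof of Theorem 3.5, Part 2

Now take a $\sqrt\delta$-separated set in $E_1$, and $\delta$-separated sets in $E_2$ and $E_{12}$. This gives $P_1,\dots,P_N$ with $N\ge(c/\delta)^{\kappa'}$. Fix an absolute constant $\theta>0$ with $P_k(j|i)\ge\theta/n$ for all $k,i,j$.

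Player 1 picks $f\in\{-1,1\}^n$ and player 2 picks $(t,l)\in\{0,1\}^m\times[N]$. The payoff, which is bounded by an absolute constant, is

$$g_{ij}=t_if_j-\frac\theta n\sum_{j'}f_{j'}-\log\big(m\,P_l(i|j)\big).$$

For a strategy $\beta$, let $\bar t_{ij}$ be the mean of $t_i$ under $\beta(j)$. Maximizing over $f$ shows that $\mathrm{SL}(P,\beta)$ equals $-\mathbb E_P\log(mP(i|j))$ plus

$$\sum_iP(i)\sum_j\Big|P(j|i)\,\bar t_{ij}-\frac\theta n\Big|+\sum_jP(j)\ \mathbb E_{l\sim\beta(j)}\,\mathrm{KL}\big(P(\cdot|j)\,\|\,P_l(\cdot|j)\big).\tag{6}$$

At $P=P_k$, player 2 can make both sums vanish. So (6) is the amount by which $\beta$ is suboptimal there.

Suppose that $\beta$ is $\eta$-optimal at two distinct states $P,Q$ of the family. With $p=P(j|i)$ and $q=Q(j|i)$, both at most $C/n$, we have

$$\frac\theta n(p-q)=q\Big(p\,\bar t_{ij}-\frac\theta n\Big)-p\Big(q\,\bar t_{ij}-\frac\theta n\Big).$$

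The first sum in (6) therefore gives $\|P^1-Q^1\|_1\le C\eta$. Next, for every $l$, Pinsker's inequality gives

$$\|P(\cdot|j)-Q(\cdot|j)\|_1^2\le4\,\mathrm{KL}\big(P(\cdot|j)\|P_l(\cdot|j)\big)+4\,\mathrm{KL}\big(Q(\cdot|j)\|P_l(\cdot|j)\big).$$

Averaging over $l$ and $j$, the second sum gives $\|P^2-Q^2\|_1^2\le C\eta$. By (5), these two bounds force $\eta\ge c\delta$.

Rescale the payoffs to $[-1,1]$ and take $\delta=C\epsilon$ with $C$ large enough. No strategy is then $\epsilon$-optimal at two of the $P_k$, so every $\epsilon$-selecting set has at least $N\ge(c/\epsilon)^{\kappa'}$ elements. ∎
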